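\documentclass[10pt,reqno]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\snd}{\mathrm{out}}
\newcommand{\rcv}{\mathrm{in}}
\newcommand{\dom}{\operatorname{dom}}

\title{Transferability of Graph Neural Networks Beyond Graphons:\\
the Optimal Size of a Training Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small a graph can be while standing in for a given large graph, in the sense that all norm-bounded graph convolutional neural networks (GCNNs) of a fixed depth and arbitrary width have the same mean output on both, up to an error $\eps$. Graphon theory supplies such small graphs when the large graph is dense. We treat graphs of every density, with $d$ arbitrary bounded node features, and without prescribing a limit theory or a discretization.

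We prove three results. 1) Every graph can be replaced by one with $\exp(\tilde O(d/\eps^2))$ nodes, and the exponent is optimal up to logarithmic factors. The optimal transferability rate over all graphs is thus $\sqrt{d/\log n}$, up to powers of $\log\log n$. The lower bound also applies to training sets consisting of any number of small graphs. 2) A family of bounded-degree graphs admits training graphs of size independent of $d$ if and only if it is hyperfinite. In that case $O(\log d)$ nodes suffice in total, and otherwise $d^{\Omega(1)}$ nodes are needed. 3) If the small graph may have negative edge weights, then $(2d)^{O(1/\eps^2)}$ nodes always suffice.
\end{abstract}

\section{Introduction}

The parameters of a graph convolutional neural network (GCNN) are filters and biases. None of them refers to a particular graph, so a network can be trained on a small graph and then used on a large one. The theory of \emph{transferability} aims to justify this practice. Its usual form, proposed in~\cite{LHBBK}, is to choose a model of graphs that represent the same phenomenon, and to show that networks behave alike on such graphs.

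The best developed model is that of graphons~\cite{RCR,KBV,MLK}. Maskey, Levie and Kutyniok~\cite{MLK} proved transferability for arbitrary measurable graphons and continuous filters. Graphons describe dense graphs, whereas most large graphs in applications are sparse. Le and Jegelka~\cite{LJ} singled out transferability on sparse graphs as an open problem, and obtained rates under regularity assumptions.

In this paper we ask the underlying question without choosing a model. \emph{Given an arbitrary graph with node features, how large must a second graph be if every GCNN is to behave alike on the two?} We answer this in the worst case, up to logarithmic factors in the exponent. We also identify the bounded-degree families for which small training graphs exist, as they do for graphons.

\subsection{Comparison with Other Works}

For graphs sampled from regular graphons or latent spaces, convergence rates are proved in~\cite{RCR,KBV,LHBBK}. The bounds of~\cite{MLK} need no regularity of the graphon, and are linear in the operator norm distance between induced shift operators. Further results in this direction appear in~\cite{Levie,LMDV}. Levin and Chandrasekaran~\cite{LC} formulate the problem of replacing large inputs by small ones, and prove upper bounds for models that are continuous with respect to node sampling or binning.

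For sparse graphs, \cite{LJ} discretizes the graphops of Backhausz and Szegedy~\cite{BS} with error $O(n^{-1/2})$. There the signals are Lipschitz on $[0,1]$, and the operator is assumed to preserve Lipschitz or piecewise constant functions. Amran, Gilat and Levie~\cite{AGL} need no such assumptions. They show that graphs of all densities form a dense subset of a compact space on which message passing networks are equicontinuous. Compactness implies that some bounded size suffices for each accuracy, but does not say which. Graph condensation and coarsening methods~\cite{Jin,JK} search for small stand-ins algorithmically.

Our upper bound is explicit and requires no regularity of the graph or of the signal. Our lower bound applies to all small graphs with nonnegative weights, however they are produced. In particular, no choice of limit theory or discretization can extend the polynomial rates above to all graphs, as long as it produces such graphs.

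\subsection{Survey of Related Approximation Problems}

\subsubsection*{Regularity Lemmas}
By the weak regularity lemma of Frieze and Kannan~\cite{FK}, every dense graph is $\eps$-close in cut distance to a weighted graph with $2^{O(1/\eps^2)}$ nodes. A version with signals is applied to networks in~\cite{Levie}. For bounded degrees, Alon observed that the statistics of balls of a fixed radius are approximated by those of a graph of bounded size. This size has no computable bound in general~\cite{LTV}, although it has one for graphs of large girth~\cite{FPS}. Our first result is a regularity lemma for the statistics that GCNNs can measure. It is effective at every density.

\subsubsection*{Hyperfiniteness}
Hyperfinite families, such as bounded-degree planar graphs, fall into pieces of bounded size after few edges are deleted~\cite{Elek}. Hyperfiniteness is sufficient for the testability of all graph properties~\cite{NS}. Le and Weber~\cite{LW} use it as a sufficient condition for transferring optimal values of combinatorial problems, and give a counterexample built from expanders. For the transfer of GCNN outputs, we show that it is also necessary, for every bounded-degree family.

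\subsection{Summary of the Main Contributions}

Below, $d$ is the number of features per node and the depth of the networks is fixed. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(d/\eps)$.

\subsubsection*{The Optimal Rate for All Graphs}
The following statement is made precise in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{theorem}[informal]
Every graph has a coarsening with $\exp(\tilde O(d/\eps^2))$ nodes on which all normalized GCNNs have the same node outputs, up to $\eps$ in $L^2$. For some graphs, $\exp(\tilde\Omega(d/\eps^2))$ nodes are needed even to match the mean outputs of four-layer ReLU networks.
\end{theorem}

For the upper bound, each node receives a random summary of $\tilde O(d/\eps^2)$ bits, from which the output of every network at that node can be estimated. Nodes with equal summaries are merged. The summary combines neighbor sampling~\cite{HYL} with the multilevel Monte Carlo idea~\cite{Giles}, which keeps the power of $\eps$ independent of the depth.

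For the lower bound, the features of a node contain its address in an expander, the addresses of its neighbors, and a probabilistically checkable proof~\cite{Dinur} that these are correct. Single neurons can run the checks, so any stand-in must contain many different addresses. Local constraints that force expansion appear in a different setting in~\cite{AKP}. The factor $\eps^{-2}$ comes from a random access code in the sense of~\cite{ANTV}.

\subsubsection*{Which Sparse Graphs Have Small Training Graphs}
The following is an informal version of Theorem~\ref{thm:dichotomy}.

\begin{theorem}[informal]
Consider a family of bounded-degree graphs with arbitrary features. If it is hyperfinite, then for every accuracy a training set of $O(\log d)$ graphs of bounded size suffices. Otherwise, at some fixed accuracy, the training set must contain a graph with $d^{\Omega(1)}$ nodes.
\end{theorem}

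\subsubsection*{Negative Edge Weights}
The framework of~\cite{MLK} admits any symmetric matrix as a shift operator. Theorem~\ref{thm:signed} shows that this freedom changes the answer.

\begin{theorem}[informal]
If the small graph may have negative weights, then $(2d)^{O(1/\eps^2)}$ nodes suffice for every graph. At fixed accuracy, the size is polynomial instead of nearly exponential in $d$.
\end{theorem}

\subsection{Overview}
Section~\ref{sec:gcnn} defines graphs, filters and networks. Section~\ref{sec:framework} sets up the transferability framework, and Section~\ref{sec:main} states the main results. The longer proofs are in the Appendix. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

\section{Graph Convolutional Neural Networks}
\label{sec:gcnn}

\subsection{Graph Shift Operators of Any Density}

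We use one definition for finite graphs and for their limit objects.

\begin{definition}
\label{def:graph}
A \emph{graph-signal} with $d$ channels is a tuple $G=(\Omega,\mu,\Delta,x)$, where
\begin{itemize}
\item[$(1)$] $(\Omega,\mu)$ is a standard Borel probability space of nodes;
\item[$(2)$] $\Delta(u,\cdot)$ is a nonnegative measure of mass at most one, depending measurably on $u\in\Omega$, such that the \emph{edge measure} $\mu(du)\Delta(u,dv)$ is symmetric;
\item[$(3)$] $x=(x^1,\dots,x^d):\Omega\to[0,1]^d$ is measurable.
\end{itemize}
The \emph{graph shift operator (GSO)} is $\Delta f(u)=\int f(v)\,\Delta(u,dv)$. We call $G$ \emph{finite} if $\Omega$ is finite and every node has positive measure. Its components are then those of the graph with edges $\{\Delta(u,v)>0\}$.
\end{definition}

The GSO is a contraction on $L^p(\mu)$ for $1\le p\le\infty$, and it is self-adjoint on $L^2(\mu)$.

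\begin{example}
Let $A$ be the adjacency matrix of a simple graph on $V$ with degrees at most $D$. We may take $\mu$ uniform and $\Delta=A/D$. For $D=|V|$ this is the graphon scaling, and for constant $D$ it is sum aggregation on a sparse graph. Mean aggregation is obtained from the random walk matrix, with $\mu$ proportional to the degrees. Graphons with values in $[0,1]$, and the bounded fiber operators of~\cite{AGL} of norm at most one, are also covered.
\end{example}

\subsection{Filters and Networks}

A \emph{filter} is a real power series $h(z)=\sum_{t\ge0}c_tz^t$ with
\[
\|h\|:=\sum_{t\ge0}(1+t)^2|c_t|<\infty .
\]
This includes polynomials, heat kernels, and rational functions without poles in the closed unit disc. Continuous filters are discussed in Corollary~\ref{cor:continuous}. We fix activation functions $\rho_1,\rho_2,\dots$ that are $1$-Lipschitz and vanish at $0$. We speak of \emph{ReLU networks} if all of them equal $z\mapsto z_+=\max(z,0)$.

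\begin{definition}
Let $\NN_0=\{x^1,\dots,x^d\}$. The class $\NN_{l+1}$ of \emph{normalized networks of depth $l+1$} consists of $\NN_l$ and of all expressions
\begin{equation}
\label{eq:neuron}
\rho_{l+1}\Big(b+\sum_{k=1}^F h_k(\Delta)\phi_k\Big),\qquad F\in\mathbb N,\quad \phi_k\in\NN_l,\quad |b|+\sum_{k=1}^F\|h_k\|\le1 .
\end{equation}
Evaluating $\phi\in\NN_l$ on $G$ gives a function $\phi(G):\Omega\to[-1,1]$. Its \emph{mean output} is $\bar\phi(G)=\int\phi(G)\,d\mu$.
\end{definition}

The width is unrestricted. The normalization corresponds to the bound on row sums of the weight matrices in~\cite{MLK}, and only sets the scale of $\eps$.

\begin{remark}
\label{rem:scaling}
Suppose that the neurons in layer $l$ satisfy $|b|+\sum_k\|h_k\|\le M_l$, where $M_l\ge1$, and put $P_l=M_1\cdots M_l$. Dividing layer $l$ by $P_l$ gives a normalized network with the $1$-Lipschitz activations $z\mapsto\rho_l(P_lz)/P_l$. In particular, such a ReLU network of depth $L$ is $P_L$ times a normalized ReLU network.
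\end{remark}

\section{The Transferability Framework}
\label{sec:framework}

\subsection{The Size of a Training Graph}

We let the networks themselves decide whether two graphs represent the same phenomenon.

\begin{definition}
For graph-signals $G,G'$ with $d$ channels, let
\[
\delta_L(G,G')=\sup_{\phi\in\NN_L}|\bar\phi(G)-\bar\phi(G')| .
\]
\end{definition}

This is a weak requirement. If the node outputs on $G$ and $G'$ are close in $L^2$ under any coupling of the nodes, for instance after both are induced to $[0,1]$ as in~\cite{MLK}, then $\delta_L(G,G')$ is small. Lower bounds for $\delta_L$ therefore apply to all such notions. A weighted training set of graphs is the same as their disjoint union. For this reason our lower bounds concern the largest component of $G'$.

\subsection{Propagation of Errors}

The next lemma is a form of the layer-by-layer argument in~\cite{LHBBK,MLK}.

\begin{lemma}
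\label{lem:prop}
Let $G$ be a graph-signal and $(\Omega',\mu')$ a probability space. Let $s:\Omega'\to\Omega$ be measurable, and write $Sf=f\circ s$. Let $\Delta'$ be a linear contraction on $L^p(\mu')$, let $x':\Omega'\to[0,1]^d$ be measurable, and evaluate networks on $G'=(\Omega',\mu',\Delta',x')$ by~\eqref{eq:neuron}. Suppose that $\|x'^k-Sx^k\|_p\le\theta$ for all $k$, and that
\[
\|(\Delta'S-S\Delta)\Delta^{t-1}\phi(G)\|_p\le(1+t)\theta\qquad\text{for all }t\ge1,\ \phi\in\NN_{L-1}.
\]
Then $\|\phi(G')-S\phi(G)\|_p\le(L+1)\theta$ for all $\phi\in\NN_L$.
\end{lemma}

\begin{proof}
We prove the bound $(l+1)\theta$ on $\NN_l$ by induction. It holds for $l=0$. Let $l<L$ and $\phi\in\NN_l$, and put $e_t=\|\Delta'^t\phi(G')-S\Delta^t\phi(G)\|_p$. Then $e_t\le e_{t-1}+(1+t)\theta$, so $e_t\le(l+1)\theta+(1+t)^2\theta$. The map $S$ commutes with the activation and preserves constants. If $c_{kt}$ are the coefficients of $h_k$, the error of the neuron~\eqref{eq:neuron} is therefore at most
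$\sum_{k,t}|c_{kt}|\big((l+1)\theta+(1+t)^2\theta\big)\le(l+2)\theta$.
\end{proof}

\subsection{Sampling Schemes and Hyperfiniteness}

The following notion describes the favorable situation in which small training graphs can be drawn without looking at the signal.

\begin{definition}
A \emph{sampling scheme} of size $K$ and defect $\theta$ for $(\Omega,\mu,\Delta)$ is a random finite graph $(V_H,\mu_H,\Delta_H)$ as in Definition~\ref{def:graph}, with $|V_H|\le K$, together with a random map $s:V_H\to\Omega$, such that $\E[s_*\mu_H]=\mu$ and
\[
\E\|\Delta_H(f\circ s)-(\Delta f)\circ s\|_{L^1(\mu_H)}\le\theta\qquad\text{for every measurable }f:\Omega\to[-1,1].
\]
\end{definition}

\begin{definition}
A family $\mathcal G$ of finite simple graphs is \emph{hyperfinite} if for every $\theta>0$ there is $K$ such that every $(V,E)\in\mathcal G$ splits into components with at most $K$ nodes after at most $\theta|V|$ edges are deleted.
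\end{definition}

\begin{example}
\label{ex:schemes}
$(1)$ \emph{Graphons.} Let $\Delta(u,dv)=W(u,v)\mu(dv)$ with $W$ symmetric and $0\le W\le1$. Draw $u_1,\dots,u_K$ independently from $\mu$. Take $\mu_H$ uniform, $s(i)=u_i$ and $\Delta_H(i,j)=\one[i\ne j]W(u_i,u_j)/K$. Given $u_i$, the value $\Delta_H(f\circ s)(i)$ has mean $(1-1/K)\Delta f(u_i)$ and variance at most $1/K$. The defect is at most $2/\sqrt K$.

$(2)$ \emph{Hypercubes.} On $\mathbb F_2^N$ with $\Delta=A/N$, draw a node $v$ and directions $i_1,\dots,i_k$ independently and uniformly. Let $H$ be the $k$-dimensional cube with GSO $A_H/k$, and let $s(a)=v+\sum_ja_je_{i_j}$. Each $s(a)$ is uniform and independent of the directions, so the defect is at most $1/\sqrt k$.

$(3)$ \emph{Hyperfinite families.} Let $\Delta=A/D$ with $D\ge2$. Delete at most $\theta|V|$ edges as above. Let $H$ be the component of a uniformly random node, with the uniform measure and GSO $A_H/D$. The defect is at most $2\theta/D\le\theta$.
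\end{example}

\begin{proposition}
\label{prop:sampling}
Let $G$ be a graph-signal with $d$ channels that has a sampling scheme of size $K$ and defect $\theta$, and let $0<\eps\le1$. There is a disjoint union $G'$ of at most $C_L\eps^{-2}\log(2d)$ graph-signals, each with at most $K$ nodes, such that $\delta_L(G,G')\le(L+1)\theta+\eps$.
\end{proposition}

The proof, in~\ref{app:sampling}, uses standard tools. For graphons it gives a size that is polynomial in $1/\eps$ and logarithmic in $d$. This is the benchmark for the results below.

\section{Main Results on Transferability}
\label{sec:main}

We first prove transferability for all graphs, and then show that the rate is optimal. Next, we characterize the bounded-degree families with small training graphs. Last, we allow negative weights.

\subsection{Transferability for All Graphs}

\begin{theorem}[Universal transferability]
\label{thm:upper}
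Let $L,d\ge1$, $0<\eps\le1/2$ and
\[
n\ge\exp\big(C_L\,d\,\eps^{-2}\log^{2L}(1/\eps)\big).
\]
For every graph-signal $G$ with $d$ channels, there are a graph-signal $G'$ on $\{1,\dots,n\}$ with the uniform measure and a measure-preserving map $\pi:\Omega\times[0,1]\to\{1,\dots,n\}$ such that
\[
\int_\Omega\int_0^1\big|\phi(G)(u)-\phi(G')(\pi(u,\omega))\big|^2\,d\omega\,d\mu(u)\le\eps^2\qquad\text{for all }\phi\in\NN_L .
\]
In particular, $\delta_L(G,G')\le\eps$.
\end{theorem}

The proof is given in~\ref{app:upper}. Since one graph $G'$ serves all networks, the theorem covers training. Include the node labels as a channel, and take a loss that is $1$-Lipschitz in the prediction and in the label. The risks of any $\phi\in\NN_L$ on $G$ and on $G'$ then differ by at most $2\eps$. Hence a risk minimizer on $G'$, within any subclass of $\NN_L$, is $4\eps$-optimal in that subclass on $G$.

\begin{remark}
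\label{rem:simple}
The graph $G'$ can be made simple and unweighted. Put $D=\lceil(L+1)n/\eps\rceil$ and $k_{ij}=\lfloor D\Delta'(i,j)\rfloor$. Replace each node by $2D$ copies. Join the copies of $i\ne j$ by a $k_{ij}$-regular bipartite graph, and the copies of $i$ among themselves by a $k_{ii}$-regular graph. All degrees are at most $D$. For the GSO $A/D$, Lemma~\ref{lem:prop} with $\theta=n/D$ shows that the outputs change by at most $\eps$. The new graph has $O(Ln^2/\eps)$ nodes.
\end{remark}

For the continuous filters of~\cite{MLK}, defined by functional calculus, we still obtain a size that does not depend on the graph.

\begin{corollary}
\label{cor:continuous}
Let $\mathcal H\subset C[-1,1]$ be bounded and equicontinuous. Consider the networks of depth $L$ with neurons $\rho_l(b+\sum_km_kh_k(\Delta)\phi_k)$, where $h_k\in\mathcal H$ and $|b|+\sum_k|m_k|\le M$. The conclusion of Theorem~\ref{thm:upper} holds for this class whenever $n\ge n_0(\eps,d,L,M,\mathcal H)$.
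\end{corollary}

\begin{proof}
Given $\theta\in(0,1)$, Bernstein polynomials of a fixed degree approximate all $h\in\mathcal H$ uniformly within $\theta$, and their filter norms are bounded. By the spectral theorem and induction over the layers, this replacement changes the outputs on any graph-signal by at most $C_{L,M,\mathcal H}\,\theta$ in $L^2$. Choose $\theta$ so that this is at most $\eps/3$. Then apply Remark~\ref{rem:scaling} and Theorem~\ref{thm:upper} to transfer the polynomial networks with error $\eps/3$.
\end{proof}

\subsection{Optimality of the Rate}

\begin{theorem}[Lower bound]
\label{thm:lower}
There are absolute constants $C,d_0,\eps_0>0$ such that the following holds for ReLU networks.
\begin{itemize}
\item[$(1)$] For every $d\ge d_0$ there is a graph-signal $G$ with $d$ Boolean channels, on a simple graph with degrees at most $8$ and GSO $A/16$, such that every finite $G'$ with $\delta_1(G,G')\le\eps_0$ has a component with at least $\exp(d/\log^Cd)$ nodes.
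\item[$(2)$] For every $d\ge2$ and $0<\eps\le\eps_0$ there is a finite graph-signal $G$ with $d$ channels such that every finite $G'$ with $\delta_4(G,G')\le\eps$ has a component with at least
\[
\exp\Big(\frac{d}{\eps^2\log^C(d/\eps)}\Big)
\]
nodes.
\end{itemize}
\end{theorem}

The proof is given in~\ref{app:forcing} and~\ref{app:lower}. It uses only filters of degree at most one. The node weights, edge weights and features of $G'$ are arbitrary within Definition~\ref{def:graph}, and $G'$ need not be a sample or a quotient of $G$. Solving Theorems~\ref{thm:upper} and~\ref{thm:lower} for $\eps$ gives the optimal rate.

\begin{corollary}
For ReLU networks of depth $L\ge4$, and for $n\ge16$ and $2\le d\le\log n$,
\[
\frac{c}{(\log\log n)^{C}}\sqrt{\frac d{\log n}}\ \le\ \sup_G\ \inf_{G'}\ \delta_L(G,G')\ \le\ C_L(\log\log n)^L\sqrt{\frac d{\log n}} .
\]
Here $G$ ranges over graph-signals with $d$ channels, and $G'$ over those with at most $n$ nodes.
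\end{corollary}

\subsection{Transferability and Hyperfiniteness}

The graphs in Theorem~\ref{thm:lower} are specially constructed. The next theorem concerns every family of bounded degree.

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let $D\ge2$, and let $\mathcal G$ be a family of finite simple graphs with degrees at most $D$, each with the uniform measure and GSO $A/D$. Consider ReLU networks of depth $L\ge1$.
\begin{itemize}
\item[$(1)$] If $\mathcal G$ is hyperfinite, then for every $\eps\in(0,1]$ there is $K$ with the following property. For every $d$ and every graph-signal $G$ with $d$ channels on a member of $\mathcal G$, some $G'$ with $\delta_L(G,G')\le\eps$ has at most $K\log(2d)$ nodes, and at most $K$ nodes in each component.
\item[$(2)$] If $\mathcal G$ is not hyperfinite, then there are $\eps,c>0$, depending on $\mathcal G$ and $D$, with the following property. For every large $d$ there is a graph-signal $G$ with $d$ Boolean channels on a member of $\mathcal G$ such that every finite $G'$ with $\delta_1(G,G')\le\eps$ has a component with at least $d^c$ nodes.
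\end{itemize}
\end{theorem}

Part (1) follows from Example~\ref{ex:schemes}(3) and Proposition~\ref{prop:sampling}. Part (2) is proved in~\ref{app:dichotomy}. As a consequence, if $d^{o(1)}$ nodes suffice for a family at every accuracy, then $O(\log d)$ nodes already suffice.

\subsection{Transferability to Graphs with Negative Weights}

\begin{theorem}
\label{thm:signed}
Let $G$ be a graph-signal with $d$ channels and let $0<\eps\le1$. There are $n\le(2d)^{C_L/\eps^2}$ nodes $u_1,\dots,u_n\in\Omega$ and a real symmetric $n\times n$ matrix $\Delta'$ of spectral norm at most one with the following property. Let $G'$ have the uniform measure, GSO $\Delta'$ and features $x'(i)=x(u_i)$. Then, for all $\phi\in\NN_L$,
\[
\frac1n\sum_{i=1}^n|\phi(G')(i)-\phi(G)(u_i)|^2\le\eps^2\qquad\text{and}\qquad|\bar\phi(G')-\bar\phi(G)|\le\eps .
\]
\end{theorem}

The proof is given in~\ref{app:signed}.

\section{Conclusions}

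Every graph, of any size and density, has a training graph whose size depends only on the accuracy, the depth and the number of features. In the worst case this size is $\exp(\tilde\Theta(d/\eps^2))$. Polynomial rates for graphs with nonnegative weights must therefore rely on assumptions about the graph or the signal. For bounded degrees and arbitrary signals, training graphs of size independent of $d$ exist exactly for hyperfinite families. Theorem~\ref{thm:signed} shows that methods which output ordinary weighted graphs can need nearly exponentially more nodes than methods which output general symmetric shift operators.

We have not determined the logarithmic factors in the exponent, the optimal rate for merely continuous filters, or the optimal power of $\eps$ in Theorem~\ref{thm:signed}. It also remains open which families of unbounded degree have sampling schemes of bounded size.

\appendix
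\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Fix $G$, and write $\phi$ for $\phi(G)$. A \emph{sketch} with $B$ bits is a measurable map $\sigma$ from $\Omega\times[0,1]$ to a set with at most $2^B$ elements. It \emph{estimates} a function $f$ with error $e$ if there is a function $\hat f$ such that
\[
\int_0^1|f(u)-\hat f(\sigma(u,\omega))|^2\,d\omega\le e^2\qquad\text{for every }u\in\Omega .
\]
We describe sketches as random procedures. Since $\Omega$ is standard Borel, all random choices, including samples from kernels, can be generated measurably from $(u,\omega)$. The empty sketch with $\hat f=0$ estimates any $|f|\le1$ with error $1$. Put $\Lambda(\eta)=1+\log(1/\eta)$.

\begin{lemma}
\label{lem:sketch}
Let $l\ge0$ and $0<\eta\le1$.
\begin{itemize}
\item[$(a_l)$] Some sketch with $C_ld\eta^{-2}\Lambda(\eta)^{2l}$ bits estimates every $\phi\in\NN_l$ with error $\eta$.
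\item[$(b_l)$] Some sketch with $C_ld\eta^{-2}\Lambda(\eta)^{2l+2}$ bits estimates $\Delta^t\phi$ with error $(1+t)\eta$, for all $\phi\in\NN_l$ and $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $(a_0)$, round each channel down to a multiple of $\eta$. To deduce $(a_{l+1})$ from $(b_l)$, insert the estimates of $\Delta^t\phi_k$ into~\eqref{eq:neuron}. By Minkowski's inequality the error is at most $\sum_{k,t}|c_{kt}|(1+t)\eta\le\eta$.

It remains to deduce $(b_l)$ from $(a_l)$. First fix one kernel $P=\Delta^t$. We construct a sketch that estimates all $P\phi$ with error $\eta$. Let $J$ be the least integer with $2^{-J}\le\eta/2$. For $1\le j\le J$, let $\sigma_j$ be the sketch from $(a_l)$ with error $2^{-j}$, with estimates $\hat\phi_j$. Let $\sigma_0$ be empty and $\hat\phi_0=0$.

A \emph{trial of level $j$} at $u$ fails with probability $1-P(u,\Omega)$. Otherwise it draws a node $v$ from the normalized measure $P(u,\cdot)$, and records fresh samples of $\sigma_j$ and $\sigma_{j-1}$ at $v$. For each $\phi$, the outcome of the trial determines the number
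\[
Y_j=\hat\phi_j(\sigma_j)-\hat\phi_{j-1}(\sigma_{j-1}),
\]
which we set to $0$ on failure. Comparing both terms with $\phi(v)$ gives $\E Y_j^2\le9\cdot4^{-j}$. The expectations telescope, so $|\sum_{j=1}^J\E Y_j-P\phi(u)|\le2^{-J}$.

Perform $n_j=3J4^{J-j}$ trials of level $j$, all independent. Estimate $P\phi(u)$ by the sum over $j$ of the empirical means of $Y_j$. The mean square error is at most
\[
4^{-J}+\sum_{j=1}^J\frac{9\cdot4^{-j}}{n_j}=4\cdot4^{-J}\le\eta^2 .
\]
The trials do not depend on $\phi$. The number of bits needed to store them is at most
\[
\sum_{j=1}^Jn_j\big(1+2C_ld\,4^j(1+j)^{2l}\big)\le C_l'\,d\,\eta^{-2}\Lambda(\eta)^{2l+2}.
\]

Now apply this construction with accuracy $(1+t)\eta$ to each $t$ with $(1+t)\eta<1$, and concatenate the sketches. For the other $t$, use the estimate $0$. Since $\sum_t(1+t)^{-2}<2$, this proves $(b_l)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
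Let $\eta=\eps/(4L+4)$, and take the sketch $\sigma$ from $(b_{L-1})$. Its level sets partition the atomless space $\Omega'=\Omega\times[0,1]$ into $K$ cells. If $C_L$ is large enough, then $n\ge K/\eta^2$.

Split each cell into parts of measure $1/n$ and a remainder of measure less than $1/n$. The union of the remainders has measure at most $\eta^2$. Split it into parts of measure $1/n$ as well. Let $\pi$ number the $n$ parts, and let $\Pi$ be the orthogonal projection onto the functions that are constant on each part. Let $Sf(u,\omega)=f(u)$.

For $\phi\in\NN_{L-1}$, consider the step function that is $0$ on the remainders and equals the estimate of $\Delta^t\phi$ elsewhere. It shows that
\begin{equation}
\label{eq:step}
\|(I-\Pi)S\Delta^t\phi\|_2\le(1+t)\eta+\eta\le2(1+t)\eta .
\end{equation}
Define $\Delta'=\Pi S\Delta S^*\Pi$ and $x'=\Pi Sx$. The operator $\Delta'$ is a self-adjoint contraction, preserves positivity, and satisfies $\Delta'1\le1$. On step functions it is therefore the GSO of a graph-signal $G'$ with $n$ nodes and the uniform measure. Since $S^*S=I$,
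\[
(\Delta'S-S\Delta)f=\Pi S\Delta S^*(\Pi-I)Sf+(\Pi-I)S\Delta f .
\]
By~\eqref{eq:step}, Lemma~\ref{lem:prop} applies with $p=2$ and $\theta=4\eta$. It gives the error $(L+1)\theta=\eps$.
\end{proof}

\subsection{Forcing Local Structure with One Layer}
\label{app:forcing}

In~\ref{app:forcing}--\ref{app:dichotomy} all networks are ReLU networks. A \emph{basic test} is a normalized neuron of the form $(b+\sum_k(\alpha_k+\beta_k\Delta)x^k)_+$. Define $\delta_*$ like $\delta_L$, with the supremum restricted to basic tests. Thus $\delta_*\le\delta_1$.

\begin{lemma}
\label{lem:round}
Let $\delta$ be $\delta_*$ or $\delta_L$ with $L\ge1$, and suppose that $\delta(G,G')\le\eps$. Choose any set of channels that are Boolean in $G$, and round them to $\{0,1\}$ in $G'$. The result $G''$ satisfies $\delta(G,G'')\le5\eps$.
\end{lemma}

\begin{proof}
The rounding error of $z\in[0,1]$ is $z_+-2(z-\frac12)_+$, and $(x^k-\frac12)_+$ is $\frac32$ times a basic test. The rounding error vanishes in $G$, so each chosen channel of $G'$ changes by at most $4\eps$ in $L^1$. The GSO is a contraction on $L^1$. By induction over the layers, every normalized network changes by at most $4\eps$ in $L^1$.
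\end{proof}

We use two published results. The size of a Boolean circuit counts its inputs and its gates, which have fan-in at most two. Below, $\kappa\in(0,1)$ and $C$ are absolute constants.

\begin{theorem}[Spielman~\cite{Spielman}]
\label{thm:code}
For every $m$ there is a map $\Enc:\{0,1\}^m\to\{0,1\}^\ell$ with $\ell\le Cm$, computed by a circuit of size at most $Cm$, such that the images of any two distinct strings differ in at least $\kappa\ell$ positions.
\end{theorem}

By prefixing the message, we may assume that $\Enc(a)$ begins with $a$.

\begin{theorem}[Dinur~\cite{Dinur}]
\label{thm:pcp}
Let a nonempty set $\mathcal W\subset\{0,1\}^N$ be recognized by a circuit of size $B\ge2$. There is a list of clauses, each a disjunction of at most $C$ literals, in variables $X\in\{0,1\}^N$ and at most $CB\log^CB$ further Boolean variables $Y$, with the following properties.
\begin{itemize}
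\item[$(1)$] For every $X\in\mathcal W$ there is $Y$ such that $(X,Y)$ satisfies all clauses.
\item[$(2)$] For all $X$ and $Y$, the fraction of violated clauses is at least $\kappa\operatorname{dist}(X,\mathcal W)/N$, where $\operatorname{dist}$ is the Hamming distance.
\end{itemize}
\end{theorem}

This is the assignment tester of quasi-linear size from~\cite{Dinur}, which builds on~\cite{BSS}; see also~\cite{GM}. We have written the letters of its constant-size alphabet in binary, and each constraint as a bounded number of clauses.

Fix $D$. A \emph{record} is a pair $(a,N)$, where $a\in\{0,1\}^m$ is a \emph{label} and $N$ is a multiset of at most $D$ labels. We write $N[b]$ for the multiplicity of $b$ in $N$. Circuits receive $N$ as a list in arbitrary order, together with its length. The next lemma shows that basic tests can enforce any efficiently checkable rule on records.

\begin{lemma}[Forcing lemma]
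\label{lem:force}
Let $\Gamma=(V,E)$ be a finite simple graph with degrees at most $D$, with the uniform measure $\mu$ and GSO $A/D$. Let $a:V\to\{0,1\}^m$. Let $\mathcal R$ be a set of records that is recognized by a circuit of size $B\ge\max(m,2)$ and contains $(a(u),\{a(v):v\sim u\})$ for every $u\in V$.

Then there is a graph-signal $G$ on $\Gamma$ with at most $C_DB\log^CB$ Boolean channels and the following property. If $G'=(V',\mu',\Delta',x')$ is finite and $\delta_*(G,G')\le\eps$, then there are records $(a'(u),N'(u))\in\mathcal R$, for $u\in V'$, such that
\begin{equation}
\label{eq:force}
\sum_{u\in V'}\mu'(u)\sum_{b\in\{0,1\}^m}\Big|\Delta'\big(u,\{v:a'(v)=b\}\big)-\frac{N'(u)[b]}D\Big|\le C_D\eps .
\end{equation}
Moreover, the mean of the first bit of $a'$ under $\mu'$ is within $C_D\eps$ of the mean of the first bit of $a$ under $\mu$.
\end{lemma}

\begin{proof}
\emph{The signal.} Color $V$ greedily with $q=D^2+1$ colors, so that the neighbors of any node have distinct colors. A \emph{colored record} is a tuple $(c,a,b_1,\dots,b_q)$, where $c$ is a color, $a$ is a label, each $b_j$ is a label or the blank $\bot$, and $(a,\{b_j:b_j\ne\bot\})\in\mathcal R$. Its \emph{word} consists of the following $(4q+1)\ell$ bits, indexed by $j\le q$, $e\in\{0,1\}$ and $i\le\ell$:
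\[
\snd_{jei}=\one[c=j,\ \Enc(a)_i=e],\qquad
\rcv_{jei}=\one[b_j\ne\bot,\ \Enc(b_j)_i=e],\qquad
w_i=a_1 .
\]
The set $\mathcal W$ of words is recognized by a circuit of size $C_DB$. The circuit reads a candidate tuple from the positions $i\le m$, checks that it is a colored record, recomputes its word, and compares this with the input. Apply Theorem~\ref{thm:pcp} to $\mathcal W$.

Each $u\in V$ has a colored record, formed by its color, its label, and the label $b_j$ of its neighbor of color $j$, if there is one. Let $x(u)=(X,Y)$, where $X$ is the word of this colored record and $(X,Y)$ satisfies all clauses. This defines $G$.

\emph{The tests.} In $G$ we have $\Delta\,\snd_{jei}=\rcv_{jei}/D$, and all clauses hold at every node. Hence the functions
\[
\big(\pm(\Delta\,\snd_{jei}-\rcv_{jei}/D)\big)_+\qquad\text{and}\qquad\big(1-\text{the sum of the literals of a clause}\big)_+
\]
vanish on $G$. Each is a bounded multiple of a basic test. By Lemma~\ref{lem:round} we may assume that $x'$ is Boolean and $\delta_*(G,G')\le5\eps$. Then each clause fails on a set of $\mu'$-measure at most $C\eps$, and in $G'$ we have
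\begin{equation}
\label{eq:inout}
\|\Delta'\snd_{jei}-\rcv_{jei}/D\|_{L^1(\mu')}\le C\eps\qquad\text{for all }j,e,i .
\end{equation}

\emph{Decoding.} At each $u\in V'$, replace the $X$-part of $x'(u)$ by a nearest word. This gives $u$ a colored record, and hence a record $(a'(u),N'(u))\in\mathcal R$. By Theorem~\ref{thm:pcp}(2), the $\mu'$-mean of the number of changed bits is at most $C_D\eps\ell$. Each channel $w_i$ is a basic test, so averaging over $i$ proves the statement about first bits. Since $\Delta'$ is a contraction on $L^1$, \eqref{eq:inout} implies that the decoded bits satisfy
\begin{equation}
\label{eq:decoded}
\sum_u\mu'(u)\sum_{j=1}^q r_j(u)\le C_D\eps,\qquad
r_j(u):=\frac1\ell\sum_{i,e}\big|\Delta'\snd_{jei}(u)-\rcv_{jei}(u)/D\big| .
\end{equation}

Fix $u$ and $j$. Let $\nu(b)$ be the $\Delta'(u,\cdot)$-measure of the nodes with decoded color $j$ and label $b$, and let $|\nu|=\sum_b\nu(b)$. If the entry $b_j$ of $u$ is blank, then $r_j(u)=|\nu|$. Otherwise, the triangle inequality in the sum over $e$ gives $r_j(u)\ge\big||\nu|-1/D\big|$. Keeping only the terms with $e\ne\Enc(b_j)_i$ gives $r_j(u)\ge\kappa\sum_{b\ne b_j}\nu(b)$, by Theorem~\ref{thm:code}. In both cases,
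\[
\sum_b\big|\nu(b)-\one[b=b_j]/D\big|\le(1+2/\kappa)\,r_j(u).
\]
Summing over $j$ and using~\eqref{eq:decoded} proves~\eqref{eq:force}.
\end{proof}

We may always pad $G$ with zero channels, since discarding channels in both graphs cannot increase $\delta_*$. To derive contradictions from~\eqref{eq:force}, we use the symmetry of the edge measure of $G'$ in the following way.

\begin{lemma}
\label{lem:flow}
Let $p\ge0$ be a function on a finite set, with support $Q$. For $w\in Q$, let $T(w)$ be a subset of that finite set, such that $w'\in T(w)\Leftrightarrow w\in T(w')$ for $w,w'\in Q$. Suppose that
\begin{equation}
\label{eq:expand}
\#\{(w,w'):w\in U,\ w'\in T(w)\setminus U\}\ge\eta|U|
\end{equation}
for all $U\subset Q$. Put $F(w,w')=p(w)\one[w'\in T(w)]/D$ for $w\in Q$, and $F(w,w')=0$ otherwise. Then every symmetric matrix $\zeta$ satisfies
\[
\|\zeta-F\|_1:=\sum_{w,w'}|\zeta(w,w')-F(w,w')|\ge\frac{\eta}{2D}\sum_wp(w).
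\]
\end{lemma}

\begin{proof}
Applying~\eqref{eq:expand} to the level sets $\{p>\tau\}$, we get
\[
2\|\zeta-F\|_1\ge\|F-F^\top\|_1\ge\frac1D\sum_{w\in Q}\sum_{w'\in T(w)}\big(p(w)-p(w')\big)_+\ge\frac\eta D\int_0^\infty\#\{p>\tau\}\,d\tau=\frac\eta D\sum_wp(w).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}[Proof of part (1)]
We prove the stronger statement in which $\delta_1$ is replaced by $\delta_*$.

The Margulis--Gabber--Galil multigraph on $\mathbb Z_k^2$ joins $(y,z)$ to the eight points $(y\pm2z,z)$, $(y\pm(2z+1),z)$, $(y,z\pm2y)$ and $(y,z\pm(2y+1))$. Its second eigenvalue is at most $5\sqrt2$~\cite[Theorem 8.2]{HLW}. Let $\Gamma$ be the underlying simple graph. Every set $U$ of at most half of its nodes has at least $(8-5\sqrt2)|U|/16\ge|U|/20$ outgoing edges.

Take $k=2^{m/2}$ with $m$ even, and label each node by its own $m$ binary digits. Let $\mathcal R$ be the set of records that occur in $\Gamma$. Addition has circuits of linear size, so $\mathcal R$ is recognized by a circuit of size $Cm$. Lemma~\ref{lem:force} with $D=16$ gives a graph-signal $G$ with at most $Cm\log^Cm$ channels.

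Suppose that $\delta_*(G,G')\le\eps$ and that every component $Z$ of $G'$ has at most $2^{m-1}$ nodes. For labels $w,w'$, define
\[
p_Z(w)=\mu'\{u\in Z:a'(u)=w\},\qquad
\zeta_Z(w,w')=\sum_{\substack{u,v\in Z\\ a'(u)=w,\ a'(v)=w'}}\mu'(u)\Delta'(u,v).
\]
Let $T(w)$ be the neighborhood of $w$ in $\Gamma$, and form $F_Z$ from $p_Z$ as in Lemma~\ref{lem:flow}. The matrix $\zeta_Z$ is symmetric, and $p_Z$ is supported on at most half of the nodes of $\Gamma$. Lemma~\ref{lem:flow} and~\eqref{eq:force} give
\[
\frac1{640}=\sum_Z\frac{\mu'(Z)}{640}\le\sum_Z\|\zeta_Z-F_Z\|_1\le C\eps .
\]
This is impossible for $\eps\le\eps_1$, where $\eps_1\in(0,1)$ is a small absolute constant. So some component has more than $2^{m-1}$ nodes. Given a large $d$, take the largest even $m$ with $Cm\log^Cm\le d$.
\end{proof}

\begin{proof}[Proof of part (2)]
We store $m$ Boolean channels in one real channel, in such a way that a network can read each of them at scale $m^{-1/2}$. Let $r$ be a large integer, and put
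\[
m=2^{r-1},\qquad\lambda=\frac1{2\sqrt m},\qquad d'=(d-1)m .
\]
Let $G_0=(V_0,\mu_0,\Delta_0,y)$ be the graph-signal from part (1) with $d'$ channels. The rows of $\Delta_0$ have sum at most $1/2$. Index the channels as $y^{k,I}$, where $1\le k\le d-1$ and $I$ ranges over the $m$ subsets of $\{1,\dots,r\}$ of odd size.

\emph{The code.} For $z\in\{0,1\}^r$, let $P_I(z)\in\{0,1\}$ be the parity of $\sum_{j\in I}z_j$, and let $w_I=2P_I-1$. Under the uniform measure the $w_I$ are orthonormal and have mean zero. Any product of three of them also has mean zero, because the symmetric difference of three odd sets is nonempty. For $u\in V_0$ and $k\le d-1$, put $\gamma=m^{-1/2}\sum_Iy^{k,I}(u)w_I$. Then $\E\gamma^2\le1$, so
\[
\tfrac12\big((1+\gamma)^2+1-\E\gamma^2\big)
\]
is a probability density on $\{0,1\}^r$. Under the corresponding measure $\nu_u^k$, the mean of $w_I$ is $y^{k,I}(u)/\sqrt m$. Equivalently,
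\begin{equation}
\label{eq:rac}
\int P_I\,d\nu_u^k=\tfrac12+\lambda\,y^{k,I}(u).
\end{equation}
Let $\nu_u=\bigotimes_k\nu_u^k$, a measure on tuples $z=(z^1,\dots,z^{d-1})$.

\emph{The graph.} The graph-signal $G$ has three kinds of nodes: \emph{core nodes} $u\in V_0$, \emph{middle nodes} $(u,z)$ with $\nu_u(z)>0$, and \emph{leaves} $(u,z,j)$ with $1\le j\le r$. Their measures are $\mu_0(u)/3$, $\mu_0(u)\nu_u(z)/3$ and $\mu_0(u)\nu_u(z)/(3r)$. Between core nodes, let $\Delta=\Delta_0$. The other nonzero entries are
\[
\Delta(u,(u,z))=\frac{\nu_u(z)}2,\qquad
\Delta((u,z),(u,z,j))=\frac1{2r},\qquad
\Delta((u,z),u)=\Delta((u,z,j),(u,z))=\frac12 .
\]
The edge measure is symmetric, and the row sums are at most one. For $k\le d-1$, let $x^k(u,z,j)=jz^k_j/r$ on leaves, and $x^k=0$ elsewhere. The last channel is $\chi=\one_{V_0}$.

\emph{The reading network.} For $1\le j\le r$, define
\begin{align*}
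H_j^k&=(rx^k-j+1)_+-2(rx^k-j)_++(rx^k-j-1)_+,
&\Sigma^{k,I}&=2r\sum_{j\in I}\Delta H_j^k,\\
P^{k,I}&=(\Sigma^{k,I})_++2\sum_{t=1}^{r-1}(-1)^t(\Sigma^{k,I}-t)_+,
&f^{k,I}&=2\Delta P^{k,I}-\tfrac12,\\
g^{k,I}&=(f^{k,I})_+-(f^{k,I}-\lambda\chi)_+ .
\end{align*}
On $G$, the function $H^k_j$ is the indicator of $\{x^k=j/r\}$. Hence $\Sigma^{k,I}(u,z)=\sum_{j\in I}z^k_j$ and $P^{k,I}(u,z)=P_I(z^k)$, and both functions vanish on the core. By~\eqref{eq:rac}, $g^{k,I}=\lambda y^{k,I}$ on the core. On \emph{any} graph-signal in which $\chi$ is Boolean, $g^{k,I}$ takes values in $[0,\lambda]$ and vanishes on $\{\chi=0\}$.

Write $i$ for a pair $(k,I)$. Given a basic test $\psi=(b+\sum_i(\alpha_i+\beta_i\Delta)y^i)_+$ on $d'$ channels, put
\[
\Psi=\Big(\lambda b-\lambda(1-\chi)+\sum_i(\alpha_i+\beta_i\Delta)g^i\Big)_+ .
\]
This is a ReLU network of depth four. Its layers satisfy the bounds of Remark~\ref{rem:scaling} with $M_1=Cr$, $M_2=Cr^2$, $M_3=Cr$ and $M_4=C$. So $\Psi$ is $Cr^4$ times an element of $\NN_4$.

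\emph{The reduction.} Let $G'$ be finite with $\delta_4(G,G')\le\eps<1/15$. By Lemma~\ref{lem:round} we may assume that $\chi$ is Boolean in $G'$ and that $\delta_4(G,G')\le5\eps$. The set $V_0'=\{\chi=1\}$ satisfies $|\mu'(V_0')-1/3|\le5\eps$. Let $G_0'$ be the graph-signal on $V_0'$ with measure $\mu'(\cdot\mid V_0')$, with the corresponding submatrix of $\Delta'$ as GSO, and with channels $g^i(G')/\lambda$.

The functions $g^i(G')$ vanish outside $V_0'$, so $\Psi(G')=\lambda\psi(G_0')$ on $V_0'$. Outside $V_0'$, the argument of the ReLU is at most $\lambda(|b|+\sum_i|\beta_i|-1)\le0$, so $\Psi(G')=0$. The same reasoning applies to $G$. Therefore
\[
\big|\mu'(V_0')\,\bar\psi(G_0')-\tfrac13\bar\psi(G_0)\big|=\frac{|\bar\Psi(G')-\bar\Psi(G)|}\lambda\le\frac{Cr^4\eps}\lambda .
\]
It follows that $\delta_*(G_0,G_0')\le C_1r^42^{r/2}\eps$ for an absolute constant $C_1\ge1$.

Choose the largest $r$ for which this bound is at most $\eps_1$. For small $\eps$ we then have
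\[
\frac{c}{\eps^2\log^8(1/\eps)}\le m\le\frac1{\eps^2}\qquad\text{and}\qquad d'\ge d_0 .
\]
By the proof of part (1), $G_0'$ has a component with at least $\exp(d'/\log^Cd')$ nodes. It lies in a component of $G'$. Since $dm/2\le d'\le d/\eps^2$, the claim follows after enlarging $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}(2)}
\label{app:dichotomy}

The graphs in $\mathcal G$ need not have short descriptions. Instead of an address, each node therefore stores a map of a large ball around it.

\emph{Step 1: an expanding part.} Since $\mathcal G$ is not hyperfinite, there is $\theta\in(0,1)$ such that, for every $K$, some $\Gamma=(V,E)\in\mathcal G$ cannot be split into components with at most $K$ nodes by deleting at most $\theta|V|$ edges. Fix a rational $\eta$ with $0<\eta\le\theta/(D+1)$. Let $R\ge1$ be an integer, put $K=D^{R+1}$, and take the corresponding $\Gamma$.

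As long as possible, remove a nonempty set $U$ of at most $K$ nodes that has fewer than $\eta|U|$ edges to the other remaining nodes. Let $V_0$ be the set that is left. In the induced graph $\Gamma[V_0]$, every set $U$ of at most $K$ nodes has at least $\eta|U|$ outgoing edges. Moreover, $|V_0|\ge\eta|V|$. Otherwise, deleting the edges cut by the procedure and all edges inside $V_0$ would split $\Gamma$ at a cost of at most $\eta|V|+D\eta|V|\le\theta|V|$.

\emph{Step 2: the labels.} Give each node one of $D^{2R+3}$ \emph{names}, greedily, so that distinct nodes at distance at most $2R+2$ have distinct names. A \emph{table} is a pair $(o,T)$, where $T$ assigns a set of at most $D$ names to each name in a set $\dom T$ of size at most $K$, and $o\in\dom T$ is the \emph{root}. A \emph{walk} in $T$ is a sequence $w_0,\dots,w_j$ with $w_{i+1}\in T(w_i)$ for $i<j$. The table is \emph{valid} if
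\begin{itemize}
\item[(i)] every walk from $o$ with at most $R$ steps ends in $\dom T$;
\item[(ii)] $w'\in T(w)\Leftrightarrow w\in T(w')$ for all $w,w'\in\dom T$;
\item[(iii)] inequality~\eqref{eq:expand} holds for all $U\subset\dom T$.
\end{itemize}
Encode tables as strings of a common length $m\le C_DKR$ that begin with the bit $1$. Label the nodes outside $V_0$ by the zero string. Label $u\in V_0$ by the table whose root is the name of $u$ and which lists, by name, the neighbors in $\Gamma[V_0]$ of each node within distance $R$ of $u$ in $\Gamma[V_0]$. This table is valid.

Let $\mathcal R$ consist of all records $(0,N)$ and of all records $((o,T),N)$ such that $(o,T)$ is valid and
\begin{itemize}
\item[(iv)] the nonzero entries of $N$ are tables, and their roots list $T(o)$ without repetition;
\item[(v)] each of these tables agrees with $T$ on the intersection of their domains.
\end{itemize}
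By the choice of names, all records of $\Gamma$ lie in $\mathcal R$.

Membership in $\mathcal R$ can be decided in time polynomial in $m$. Only (iii) needs comment. Join a source to each $w\in\dom T$ with capacity $\eta$. Add an arc of capacity one from $w$ to each $w'\in T(w)$, and merge all names outside $\dom T$ into a sink. Then (iii) says that the minimum cut has value $\eta|\dom T|$. Hence $\mathcal R$ has a circuit of size polynomial in $m$. Lemma~\ref{lem:force} gives a graph-signal $G$ on $\Gamma$ with at most $C_2^R$ channels, where $C_2>1$ depends only on $D$ and $\eta$.

\emph{Step 3: consistency along paths.} Put $\beta=\eta^2/(32D)$. Choose $\eps$ so that the bounds $C_D\eps$ in Lemma~\ref{lem:force} are at most $\beta$. Let $G'$ be finite with $\delta_*(G,G')\le\eps$, and let $\xi(u,v)=\mu'(u)\Delta'(u,v)$ be its edge measure. Let $V_1$ be the set of nodes $u$ whose decoded label is a table $(o_u,T_u)$. These tables are valid, and the statement on first bits gives $\mu'(V_1)\ge\eta-\beta\ge\eta/2$.

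Call $(u,v)\in V_1^2$ \emph{good} if $\xi(u,v)>0$, $a'(v)\in N'(u)$ and $a'(u)\in N'(v)$. By~\eqref{eq:force} and the symmetry of $\xi$, the other pairs in $V_1^2$ have total $\xi$-measure at most $2\beta$. Grouping the tables in~\eqref{eq:force} by their roots and using (iv), we also get
\begin{equation}
\label{eq:roots}
\sum_{u\in V_1}\sum_w\Big|\sum_{v\in V_1:\,o_v=w}\xi(u,v)-\mu'(u)\frac{\one[w\in T_u(o_u)]}D\Big|\le\beta .
\end{equation}

Let $u_0,\dots,u_j$ be a path of good pairs with $j\le R$, and write $(o_i,T_i)$ for the label of $u_i$. We claim that $o_0,\dots,o_j$ is a walk in $T_0$, and that
\begin{equation}
\label{eq:consistent}
o_j\in\dom T_0,\qquad T_0(o_j)=T_j(o_j).
\end{equation}
This is clear for $j=0$. For $j\ge1$, the induction hypothesis for $u_0,\dots,u_{j-1}$ and (iv) give $o_j\in T_{j-1}(o_{j-1})=T_0(o_{j-1})$. So the walk extends, and $o_j\in\dom T_0$ by (i). The hypothesis for $u_1,\dots,u_j$ gives $o_j\in\dom T_1$ and $T_1(o_j)=T_j(o_j)$. Now (v) yields~\eqref{eq:consistent}.

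\emph{Step 4: clusters of small radius.} Let $n$ be the size of the largest component of $G'$. Suppose, for a contradiction, that $n+1\le(1+\beta)^R$. We partition $V_1$ by region growing, as in~\cite{LR}.

Work in one component $Y$ of $G'$, and put $\tau=\mu'(Y)/n$. Pick an unassigned node $u_0\in V_1\cap Y$. Let $B_j$ be the set of nodes reachable from $u_0$ by at most $j$ good steps through unassigned nodes. There is $j<R$ such that
\[
\mu'(B_{j+1}\setminus B_j)\le\beta\big(\mu'(B_j)+\tau\big),
\]
since otherwise $\mu'(B_R)+\tau>(1+\beta)^R\tau\ge\mu'(Y)+\tau$. Declare $B_j$ a cluster with center $u_0$, and repeat.

The good pairs from $B_j$ to the nodes that remain unassigned all end in $B_{j+1}\setminus B_j$. Their $\xi$-measure is at most $\mu'(B_{j+1}\setminus B_j)$, because $\xi$ is symmetric and $\Delta'$ has row sums at most one. There are at most $n$ clusters in $Y$, so these bounds add up to at most $2\beta\mu'(Y)$. Summing over $Y$ and counting both orientations, the good pairs between different clusters have $\xi$-measure at most $4\beta$.

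\emph{Step 5: the contradiction.} For a cluster $Z$ with center $u_0$, let $T=T_{u_0}$ and $p_Z(w)=\mu'\{u\in Z:o_u=w\}$. Let $\zeta_Z(w,w')$ be the $\xi$-measure of the good pairs $(u,v)\in Z^2$ with $o_u=w$ and $o_v=w'$. This matrix is symmetric. By~\eqref{eq:consistent}, $p_Z$ is supported in $\dom T$, and $T_u(o_u)=T(o_u)$ for all $u\in Z$. Form $F_Z$ from $p_Z$ and $T$ as in Lemma~\ref{lem:flow}.

Discarding in~\eqref{eq:roots} the pairs that are not good or that join different clusters gives
\[
\sum_Z\|\zeta_Z-F_Z\|_1\le\beta+2\beta+4\beta=7\beta .
\]
On the other hand, (ii), (iii) and Lemma~\ref{lem:flow} give
\[
\sum_Z\|\zeta_Z-F_Z\|_1\ge\frac\eta{2D}\mu'(V_1)\ge\frac{\eta^2}{4D}=8\beta .
\]
This contradiction proves $n>(1+\beta)^R-1$. Neither $\eps$ nor $\beta$ depends on $R$. Given a large $d$, the choice $R=\lfloor\log d/\log C_2\rfloor$ yields $n\ge d^c$. \qed

\subsection{Proof of Proposition~\ref{prop:sampling}}
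\label{app:sampling}

For a class $\mathcal F$ of bounded measurable functions on $\Omega$, define its \emph{width}
\[
w(\mathcal F)=\sup_\nu\ \E\sup_{f\in\mathcal F}|g_\nu(f)| .
\]
Here $\nu$ ranges over measures of mass at most one, and $g_\nu$ is the centered Gaussian process with covariance $\langle\cdot,\cdot\rangle_{L^2(\nu)}$. Networks with rational biases and rational polynomial filters are dense in $\NN_L$, uniformly over all graph-signals, so all suprema over networks can be taken over countable sets.

We use the following standard facts; see~\cite{LT}. By Gaussian comparison, a linear contraction does not increase $\E\sup|g_\nu(f)|$, and composition with a $1$-Lipschitz function that vanishes at $0$ at most doubles it. By symmetrization, the expected uniform deviation of an average of $n$ independent copies of a process $X(f)$ from its mean is at most $C\,\E\sup_f|\frac1n\sum_ig_iX_i(f)|$, with independent standard Gaussians $g_i$. By Sudakov's inequality, $\mathcal F$ contains an $\eta$-net in $L^2(\mu)$ with at most $\exp(Cw(\mathcal F)^2/\eta^2)$ elements.

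The next lemma adapts the layer-peeling bound of Bartlett and Mendelson~\cite{BM}.

\begin{lemma}
\label{lem:width}
For a graph-signal $G$, let $\mathcal F_l=\{\phi(G):\phi\in\NN_l\}$. Then, for all $t\ge0$,
\[
w(\Delta^t\mathcal F_l)\le w(\mathcal F_l)\le C_l\sqrt{\log(2d)} .
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\|\Delta^tf\|_{L^2(\nu)}\le\|f\|_{L^2(\nu\Delta^t)}$, and $\nu\Delta^t$ has mass at most one. This proves the first inequality. We have $w(\mathcal F_0)\le\sqrt{2\log(2d)}$. The arguments of $\rho_{l+1}$ in~\eqref{eq:neuron} lie in the closed absolutely convex hull of $\{1\}\cup\bigcup_t(1+t)^{-2}\Delta^t\mathcal F_l$, which has width at most $1+2w(\mathcal F_l)$. Hence $w(\mathcal F_{l+1})\le2+5w(\mathcal F_l)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
Equip the random graph with the signal $x\circ s$, and call the result $H$. Apply Lemma~\ref{lem:prop} with $p=1$ to the probability space of pairs consisting of an outcome of the scheme and a node drawn from $\mu_H$. Since $\E[s_*\mu_H]=\mu$, this gives $|\E\bar\phi(H)-\bar\phi(G)|\le(L+1)\theta$ for every $\phi\in\NN_L$.

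Let $G'$ be the disjoint union of $k$ independent copies $H_1,\dots,H_k$, each with total weight $1/k$. Then $\bar\phi(G')=\frac1k\sum_i\bar\phi(H_i)$. Averaging over each $H_i$ is a linear contraction on $L^2(\mu')$. Symmetrization and Lemma~\ref{lem:width}, applied to $G'$, therefore give
\[
\E\sup_{\phi\in\NN_L}|\bar\phi(G')-\E\bar\phi(H)|\le C\,\E\sup_{\phi\in\NN_L}\Big|\frac1k\sum_{i=1}^kg_i\bar\phi(H_i)\Big|\le C_L\sqrt{\frac{\log(2d)}k}.
\]
Choose $k$ so that the right side is at most $\eps$, and fix an outcome that is no worse than the mean.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signed}}
\label{app:signed}

Let $\eta=\eps/(8L+9)$ and
\[
\mathcal K=\{0\}\cup\bigcup_{t\ge0}(1+t)^{-1}\Delta^t\mathcal F_L .
\]
For any $\nu$, the variable $Z_t=\sup_{f\in\mathcal F_L}|g_\nu(\Delta^tf)|$ has variance at most one, by the Gaussian Poincar\'e inequality. Lemma~\ref{lem:width} gives
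\[
\E\sup_t\frac{Z_t}{1+t}\le\Big(\sum_t\frac{w(\mathcal F_L)^2+1}{(1+t)^2}\Big)^{1/2},
\]
so $w(\mathcal K)\le w_0:=C_L\sqrt{\log(2d)}$. Let $f_1,\dots,f_N\in\mathcal K$ be an $\eta$-net in $L^2(\mu)$ with $\log N\le Cw_0^2/\eta^2$.

Draw $u_1,\dots,u_n$ independently from $\mu$, and let $Sf=(f(u_i))_{i\le n}$, viewed in $L^2$ of the uniform measure. The classes $\mathcal K$ and $\{(f-g)^2:f,g\in\mathcal K\}$ have width at most $Cw_0$. By symmetrization, there is a sample such that for all $f,g\in\mathcal K$,
\begin{equation}
\label{eq:sample}
\Big|\frac1n\sum_if(u_i)-\int f\,d\mu\Big|\le\tau,\qquad
\big|\|S(f-g)\|_2^2-\|f-g\|_2^2\big|\le\tau,\qquad\text{where }\tau=\frac{Cw_0}{\sqrt n}.
\end{equation}
Take the least $n$ with $2N\tau\le\eta^2$. Then $n\le(2d)^{C_L/\eps^2}$.

Define operators on $\mathbb R^N$ by $Xe_i=f_i$ and $X'e_i=Sf_i$. Since $0\in\mathcal K$, polarization in~\eqref{eq:sample} shows that the entries of $X^*X-X'^*X'$ are at most $2\tau$ in absolute value. So this matrix has norm at most $\eta^2$. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$~\cite[Theorem X.1.1]{Bhatia}. Hence $\big\||X|-|X'|\big\|\le\eta$.

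Take polar decompositions $X=U|X|$ and $X'=U'|X'|$, and let $Q=U'U^*$, which is a contraction. Then $Qf_i=U'|X|e_i$ and $Q^*Sf_i=U|X'|e_i$, so $\|Qf_i-Sf_i\|_2\le\eta$ and $\|Q^*Sf_i-f_i\|_2\le\eta$. Every $f\in\mathcal K$ has a net point with $\|f-f_i\|_2\le\eta$, and then $\|S(f-f_i)\|_2\le2\eta$ by~\eqref{eq:sample}. Consequently,
\[
\|Qf-Sf\|_2\le4\eta\qquad\text{and}\qquad\|Q^*Sf-f\|_2\le4\eta\qquad\text{for all }f\in\mathcal K .
\]

Define $\Delta'=Q\Delta Q^*$. This is a symmetric matrix of norm at most one. For $f=\Delta^{t-1}\phi(G)$ we have $f\in t\mathcal K$ and $\Delta f\in(1+t)\mathcal K$, so
\[
\|\Delta'Sf-S\Delta f\|_2\le\|Q^*Sf-f\|_2+\|Q\Delta f-S\Delta f\|_2\le8(1+t)\eta .
\]
Lemma~\ref{lem:prop} gives $\|\phi(G')-S\phi(G)\|_2\le8(L+1)\eta\le\eps$ for all $\phi\in\NN_L$. By~\eqref{eq:sample}, the mean outputs differ by at most $8(L+1)\eta+\tau\le\eps$. \qed

\begin{thebibliography}{99}
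\small

\bibitem{AKP} I.~Adler, N.~K\"ohler, and P.~Peng, \emph{On testability of first-order properties in bounded-degree graphs and connections to proximity-oblivious testing}, arXiv:2304.03810, 2023.

\bibitem{ANTV} A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani, \emph{Dense quantum coding and quantum finite automata}, J. ACM, 49 (2002).

\bibitem{AGL} O.~Amran, T.~Gilat, and R.~Levie, \emph{A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation}, arXiv:2602.08785, 2026.

\bibitem{BS} \'A.~Backhausz and B.~Szegedy, \emph{Action convergence of operators and graphs}, Canad. J. Math., 74 (2022).

\bibitem{BM} P.~L. Bartlett and S.~Mendelson, \emph{Rademacher and Gaussian complexities: risk bounds and structural results}, J. Mach. Learn. Res., 3 (2002).

\bibitem{BSS} E.~Ben-Sasson and M.~Sudan, \emph{Short PCPs with polylog query complexity}, SIAM J. Comput., 38 (2008).

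\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{Dinur} I.~Dinur, \emph{The PCP theorem by gap amplification}, J. ACM, 54 (2007).

\bibitem{Elek} G.~Elek, \emph{Finite graphs and amenability}, J. Funct. Anal., 263 (2012).

\bibitem{FPS} H.~Fichtenberger, P.~Peng, and C.~Sohler, \emph{On constant-size graphs that preserve the local structure of high-girth graphs}, in RANDOM, 2015.

\bibitem{FK} A.~Frieze and R.~Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica, 19 (1999).

\bibitem{Giles} M.~B. Giles, \emph{Multilevel Monte Carlo path simulation}, Oper. Res., 56 (2008).

\bibitem{GM} O.~Goldreich and O.~Meir, \emph{Bridging a small gap in the gap amplification of assignment testers}, Comment 3 on ECCC TR05-046, 2007; revised 2019.

\bibitem{HYL} W.~L. Hamilton, R.~Ying, and J.~Leskovec, \emph{Inductive representation learning on large graphs}, in NeurIPS, 2017.

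\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson, \emph{Expander graphs and their applications}, Bull. Amer. Math. Soc., 43 (2006).

\bibitem{Jin} W.~Jin, L.~Zhao, S.~Zhang, Y.~Liu, J.~Tang, and N.~Shah, \emph{Graph condensation for graph neural networks}, in ICLR, 2022.

\bibitem{JK} A.~Joly and N.~Keriven, \emph{Graph coarsening with message-passing guarantees}, in NeurIPS, 2024.

\bibitem{KBV} N.~Keriven, A.~Bietti, and S.~Vaiter, \emph{Convergence and stability of graph convolutional networks on large random graphs}, in NeurIPS, 2020.

\bibitem{LJ} T.~Le and S.~Jegelka, \emph{Limits, approximation and size transferability for GNNs on sparse graphs via graphops}, in NeurIPS, 2023.

\bibitem{LW} T.~Le and M.~Weber, \emph{On sparse graph limits for neural combinatorial optimization}, arXiv:2611.01069, 2026.

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

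\bibitem{LR} T.~Leighton and S.~Rao, \emph{Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms}, J. ACM, 46 (1999).

\bibitem{Levie} R.~Levie, \emph{A graphon-signal analysis of graph neural networks}, in NeurIPS, 2023.

\bibitem{LHBBK} R.~Levie, W.~Huang, L.~Bucci, M.~Bronstein, and G.~Kutyniok, \emph{Transferability of spectral graph convolutional neural networks}, J. Mach. Learn. Res., 22 (2021).

\bibitem{LC} E.~Levin and V.~Chandrasekaran, \emph{Any-dimensional learning by sampling}, arXiv:2607.07680, 2026.

\bibitem{LMDV} E.~Levin, Y.~Ma, M.~D\'iaz, and S.~Villar, \emph{On transferring transferability: towards a theory for size generalization}, arXiv:2505.23599, 2025.

\bibitem{LTV} C.~Lyons, G.~Terlov, and Z.~Vidny\'anszky, \emph{The ineffectiveness of the regularity lemma for bounded degree graphs}, arXiv:2505.06215, 2025.

\bibitem{MLK} S.~Maskey, R.~Levie, and G.~Kutyniok, \emph{Transferability of graph neural networks: an extended graphon approach}, Appl. Comput. Harmon. Anal., 63 (2023).

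\bibitem{NS} I.~Newman and C.~Sohler, \emph{Every property of hyperfinite graphs is testable}, SIAM J. Comput., 42 (2013).

\bibitem{RCR} L.~Ruiz, L.~Chamon, and A.~Ribeiro, \emph{Graphon neural networks and the transferability of graph neural networks}, in NeurIPS, 2020.

\bibitem{Spielman} D.~A. Spielman, \emph{Linear-time encodable and decodable error-correcting codes}, IEEE Trans. Inform. Theory, 42 (1996).

\end{thebibliography}
\end{document}
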